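\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\old}{\textsc{TrackEFG}}
\newcommand{\alg}{\textsc{TrackEFG}$^*$}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ch}[1]{\mathcal{C}(#1)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indi}[1]{\llbracket #1\rrbracket}

\title{A Short Proof of the Switching Regret Bound\\ for Extensive-Form Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit switching regret in the extensive-form bandit problem. Pasteris, Savani and Turocy state that their algorithm \old\ has expected regret $\tilde{\cO}((1/\rho+\rho K)\sqrt{HAT})$ against any sequence of policies with $K$ segments, using $\cO(HB)$ time per trial. Here $\rho$ is a parameter, $T$ is the number of trials, $H$ is the learner's depth, $A$ is its total number of actions and $B$ is its largest number of actions at one information set. We prove this guarantee, with an explicit constant, from two short lemmas. The learning rates of \old\ need a correction, which we supply. On trees where sibling actions have equally many actions below them the correction changes nothing. On every other tree we show that the original rates can give linear regret.
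\end{abstract}

\section{Introduction}

In the extensive-form bandit problem a learner plays a perfect recall game $T$ times against opponents whose behaviour is fixed in advance. It sees only its own information sets (\emph{infosets}) and its final loss. Its \emph{switching regret} $R(\vartheta)$ is its total loss minus the expected total loss of a sequence $\vartheta$ of policies. The main theorem of \citet{PST} states that their algorithm \old, run with parameter $\rho$, takes $\cO(HB)$ time per trial and satisfies:
\[
\E[R(\vartheta)]\in\cO\left(\left(\frac1\rho+\rho K(\vartheta)\right)\sqrt{HAT\ln(\rho^2T)}\right)
\]
where $K(\vartheta)$ counts the constant segments of $\vartheta$, $H$ is the largest number of moves the learner can make in one play, $A$ is its total number of actions and $B$ is its largest number of actions at one infoset. Their analysis has twelve lemmas, and we know of no other.

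This paper gives a proof with two. We view the algorithm as one copy of \textsc{FixedShare} at each infoset, with each copy passing its \emph{mix loss} up the tree. Both lemmas concern the mix loss of the root.
\begin{itemize}
\item It is not much smaller than the learner's loss (Lemma~\ref{lem:learner}). Once multiplied by reach probabilities, the mix losses along the played path are monotone and so lie in $[0,1]$. The second-order errors can then simply be added, and their expected sum is a multiple of the expected length of a play.
\item On any interval of trials it is not much larger than the loss of any fixed policy (Lemma~\ref{lem:comparator}). This is a single induction up the tree.
\end{itemize}
The theorem follows by summing over segments. There is no reduction to pure strategies, no record of which actions enter or leave the comparator, no comparison of the learner's path with the comparator's, and no induction carrying second-order terms. No outside result is needed.

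The statement requires one correction. In \old\ the learning rate at an infoset depends on the action sampled there. Take a root with two actions: the first ends the game with loss $1$, and the second leads through a one-action infoset to loss $3/4$. \old\ gives the second action twice the rate of the first. It therefore behaves as if the losses were $1$ and $3/2$, and learns to prefer the worse action. We use rates that depend only on the infoset, keep the rest of the algorithm and its tuning, and call the result \alg. Theorem~\ref{th:main} gives the full regret, time and space guarantees for \alg\ on every tree. Theorem~\ref{th:orig} shows that, on each tree, either the two algorithms are identical or \old\ can have linear regret. So our proof also establishes the original statement on every tree for which it is true.

\subsection{Related Work}

The closest work is \citet{PST}. The form of the bound, the tuning, and the idea of applying the \textsc{FixedShare} update of \citet{HW} only at the visited infosets are theirs. With one infoset the problem is the adversarial bandit problem, for which \citet{Auer} bounded the switching regret.

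For static regret, \citet{Kozuno} showed that mirror descent with the dilated entropy can be carried out by a recursion along the played path. \citet{Bai} made the rate at each infoset proportional to a reach probability under a balanced policy, using one such policy for each depth. \citet{FiegelA} balanced by the number of actions in a whole subtree. Our rates are a variant of these choices. \citet{FiegelB}, working with a fixed sampling policy, describe dilated mirror descent as local learners that pass a regularised loss upwards. We take the same view, and the counting in Lemma~\ref{lem:comparator} is close to that in their Remark~2.3.

The other tools are also known. Bounding regret by induction over local regrets comes from counterfactual regret minimisation \citep{Zinkevich,Farina}. Splitting regret at the mix loss is standard for exponential weights; see \citet{deRooij}. \textsc{FixedShare} was analysed on intervals by \citet{Adamskiy} and \citet{CGLS}. What we add is the short argument assembled from these tools, the corrected rates, and Theorem~\ref{th:orig}.

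\subsection{Definitions}

We write $[k]:=\{1,\dots,k\}$, and $\indi{P}\in\{0,1\}$ for the indicator of a statement $P$. An \emph{interval} is a nonempty set of consecutive integers.

\section{The Game}

We use the model of \citet{PST}. The game is a finite tree with root $r$, and $\ch{u}$ is the set of children of a node $u$. The nodes are divided into \emph{infosets} $\cN$, \emph{actions} $\cA$ and \emph{leaves} $\cL$, and only the leaves are childless. The root is an infoset, children of infosets are actions, and children of actions are infosets or leaves. Each leaf $z$ has a loss $\lambda(z)\in[0,1]$. We put $A:=|\cA|$ and $B:=\max_{v\in\cN}|\ch{v}|$, and write $H$ for the largest number of actions (equivalently, of infosets) on a root-to-leaf path.

An \emph{environment} $\mu$ picks a child $\mu(a)$ of every action $a$. A \emph{policy} $\pi:\cA\to[0,1]$ restricts to a probability distribution on $\ch{v}$ for every infoset $v$, and $\cP$ is the set of policies. A \emph{play} of $\pi$ against $\mu$ is the random path from $r$ to a leaf that leaves each infoset by a fresh draw from $\pi$ and leaves each action as $\mu$ dictates. The expected loss of its leaf is denoted $\Lambda(\pi,\mu)$.

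For a node $u$, let $\pi[u]$ be the product of $\pi(a)$ over the actions $a$ on the path from $r$ to $u$, including $u$ if it is an action. Let $\cR(\mu)$ be the set of nodes $u$ for which every step of this path out of an action agrees with $\mu$. Then:
\begin{equation}\label{eq:reach}
\mathbb{P}[\text{a play of $\pi$ against $\mu$ visits $u$}]=\pi[u]\,\indi{u\in\cR(\mu)}\,.
\end{equation}

Let $m(u)$ be the number of actions strictly below $u$. So $m(r)=A$, $m$ is zero on leaves, and for $a\in\cA$ and $v\in\cN$:
\begin{equation}\label{eq:m}
m(a)=\sum_{u\in\ch{a}}m(u)\,,\qquad m(v)=|\ch{v}|+\sum_{a\in\ch{v}}m(a)\,.
\end{equation}

\section{The Problem and Result}

Environments $\mu_1,\dots,\mu_T$ are fixed in advance. The learner is given the tree, but neither the environments nor $\lambda$. On trial $t$ it plays against $\mu_t$ and observes the infosets it visits and the loss $\ell_t$ of the leaf it reaches. For $\vartheta\in\cP^T$ let:
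\[
R(\vartheta):=\sum_{t\in[T]}\bigl(\ell_t-\Lambda(\vartheta_t,\mu_t)\bigr)\,,\qquad
K(\vartheta):=1+\sum_{t\in[T-1]}\indi{\vartheta_{t+1}\neq\vartheta_t}\,.
\]

\begin{theorem}\label{th:main}
For every game, every $\rho>2/\sqrt{T}$ and every $\vartheta\in\cP^T$, \alg\ satisfies:
\[
\E[R(\vartheta)]\le\left(\frac1\rho+\rho K(\vartheta)\right)\sqrt{2HAT\ln(\rho^2T)}\,.
\]
It uses $\cO(HB)$ time per trial, $\cO(A)$ time to initialise, and $\cO(A)$ space.
\end{theorem}

\begin{proof}
Time and space are treated in Section~\ref{sec:alg}, and regret in Section~\ref{sec:analysis}.
\end{proof}

The next theorem explains why the rates are changed. It plays no part in the proof of Theorem~\ref{th:main}. Call the tree \emph{even} if $m(a)=m(a')$ whenever $a$ and $a'$ are actions at the same infoset.

\begin{theorem}\label{th:orig}
On an even tree, \old\ and \alg\ are the same algorithm. On any other tree there are leaf losses, a constant sequence of environments and a constant sequence of policies $\vartheta$ for which \old, with any fixed $\rho$, has $\E[R(\vartheta)]\in\Omega(T)$.
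\end{theorem}

\begin{proof}
This is proved in Section~\ref{sec:orig}.
\end{proof}

\section{The Algorithm}\label{sec:alg}

As in \old, set:
\[
\eta:=\frac1\rho\sqrt{\frac{2\ln(\rho^2T)}{HAT}}\,,\qquad\phi:=\frac1{\rho^2T}\,.
\]
Let $\xi$ be the policy that chooses actions in proportion to $m$. That is, for $v\in\cN$ and $a\in\ch{v}$:
\[
\xi(a):=\frac{m(a)}{m(v)-|\ch{v}|}\,,
\]
with $\xi$ uniform on $\ch{v}$ if the denominator is zero. If $m(u)>0$ then every action on the path to $u$ has positive $m$, so $\xi[u]>0$. In particular this holds for every infoset. The \emph{rate} of an infoset $v$ is:
\[
\gamma(v):=\frac{\eta A\,\xi[v]}{|\ch{v}|}>0\,.
\]

The policy $\pi_1$ is uniform at every infoset. On trial $t$ the learner plays $\pi_t$. It then defines $L_t$ from the leaves upwards:
\begin{align}
L_t(z)&:=\indi{z\text{ is visited on trial }t}\,\ell_t/\pi_t[z]&&\text{for }z\in\cL\,,\notag\\
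L_t(a)&:=\sum_{u\in\ch{a}}L_t(u)&&\text{for }a\in\cA\,,\notag\\
L_t(v)&:=-\frac1{\gamma(v)}\ln\sum_{a\in\ch{v}}\pi_t(a)e^{-\gamma(v)L_t(a)}&&\text{for }v\in\cN\,.\label{eq:mix}
\end{align}
The quantity in \eqref{eq:mix} is the \emph{mix loss} of $v$. At each visited infoset $v$ the learner sets, for all $a\in\ch{v}$:
\begin{equation}\label{eq:update}
\pi_{t+1}(a):=\frac{\phi}{|\ch{v}|}+(1-\phi)\,\pi_t(a)\,e^{\gamma(v)(L_t(v)-L_t(a))}\,.
\end{equation}
At the other infosets $\pi_{t+1}$ equals $\pi_t$. By \eqref{eq:mix}, the values in \eqref{eq:update} sum to $1$. Hence each of $\pi_1,\dots,\pi_{T+1}$ is a policy with all values at least $\phi/B$.

The function $L_t$ is nonnegative and is zero at unvisited nodes. So a visited action has the same value as its visited child, and a trial needs only one pass down the played path and one pass back up, at a cost of $\cO(B)$ per infoset. Initialisation computes $m$ in one upward pass and $\xi[\cdot]$, $\gamma$ and $\pi_1$ in one downward pass. These passes, and the storage, involve only the internal nodes, of which there are at most $2A$. Counting operations on real numbers at unit cost, this gives the time and space bounds of Theorem~\ref{th:main}.

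\section{Analysis}\label{sec:analysis}

We compare $L_t(r)$ first with the learner's loss and then with the comparator's.

\begin{lemma}\label{lem:learner}
For every $t\in[T]$:
\[
\E[\ell_t]\le\E[L_t(r)]+\frac{\eta HA}{2}\,.
\]
\end{lemma}

\begin{proof}
Any bounded random variable $X\ge0$ and any $g>0$ satisfy:
\[
\E[X]-\frac g2\,\E[X^2]\le-\frac1g\ln\E[e^{-gX}]\le\E[X]\,.
\]
The right inequality is Jensen's. The left follows from $\ln s\le s-1$ and from $e^{-s}\le1-s+s^2/2$ for $s\ge0$.

Let $x_1,b_1,\dots,x_d,b_d,x_{d+1}$ be the path played on trial $t$, where $x_1=r$, the $b_i$ are actions and $x_{d+1}$ is a leaf. Put $y_i:=\pi_t[x_i]L_t(x_i)$. For $i\in[d]$, apply the inequalities above to \eqref{eq:mix} at $v=x_i$. Here $g=\gamma(x_i)$, and $X$ equals $L_t(b_i)=y_{i+1}/\pi_t[b_i]$ with probability $\pi_t(b_i)$ and is zero otherwise. Multiplying by $\pi_t[x_i]$ gives:
\[
y_{i+1}-\frac{\gamma(x_i)\,y_{i+1}^2}{2\pi_t[b_i]}\le y_i\le y_{i+1}\,.
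\]
The right inequalities show that:
\begin{equation}\label{eq:chain}
0\le L_t(r)=y_1\le y_2\le\dots\le y_{d+1}=\ell_t\le1\,.
\end{equation}
So $y_{i+1}^2\le1$, and the left inequalities add up to:
\begin{equation}\label{eq:gap}
\ell_t-L_t(r)\le\sum_{i\in[d]}\frac{\gamma(x_i)}{2\pi_t[b_i]}\,.
\end{equation}
By \eqref{eq:reach}, given $\pi_t$, an action $a$ is taken with probability $\pi_t[a]$ if its infoset is in $\cR(\mu_t)$, and is never taken otherwise. Hence the right side of \eqref{eq:gap} has expectation:
\[
\frac12\sum_{v\in\cN\cap\cR(\mu_t)}|\ch{v}|\,\gamma(v)=\frac{\eta A}{2}\sum_{v\in\cN\cap\cR(\mu_t)}\xi[v]\,.
\]
By \eqref{eq:reach} again, the last sum is the expected number of infosets in a play of $\xi$ against $\mu_t$. This is at most $H$.
\end{proof}

\begin{lemma}\label{lem:comparator}
Let $I\subseteq[T]$ be an interval and let $c:=\ln(B/\phi)-|I|\ln(1-\phi)$. For every $\pi\in\cP$:
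\[
\sum_{t\in I}\E[L_t(r)]\le\sum_{t\in I}\Lambda(\pi,\mu_t)+\frac c\eta\,.
\]
\end{lemma}

\begin{proof}
Let $v\in\cN$ and $a\in\ch{v}$. On every trial:
\[
\pi_{t+1}(a)\ge(1-\phi)\,\pi_t(a)\,e^{\gamma(v)(L_t(v)-L_t(a))}\,.
\]
This follows from \eqref{eq:update} if $v$ is visited, and from $L_t(v)=L_t(a)=0$ if it is not. Take logarithms and sum over $I$. As the probability of $a$ always lies in $[\phi/B,1]$, we obtain:
\begin{equation}\label{eq:local}
\sum_{t\in I}\gamma(v)\bigl(L_t(v)-L_t(a)\bigr)\le c\,.
\end{equation}

For each node $u$ let $S(u):=\sum_{t\in I}\E[L_t(u)]$. Let $V$ equal $S$ on the leaves, and extend it to actions and infosets by $V(a):=\sum_{u\in\ch{a}}V(u)$ and $V(v):=\sum_{a\in\ch{v}}\pi(a)V(a)$. By \eqref{eq:reach}, each leaf $z$ has $\E[L_t(z)]=\lambda(z)\indi{z\in\cR(\mu_t)}$, and so:
\[
V(r)=\sum_{z\in\cL}\pi[z]S(z)=\sum_{t\in I}\Lambda(\pi,\mu_t)\,.
\]
Let $w(u):=m(u)/(\eta A\,\xi[u])$, read as zero when $m(u)=0$. Since $w(r)=1/\eta$, it suffices to show that every node $u$ satisfies:
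\[
S(u)\le V(u)+c\,w(u)\,.
\]
We argue by induction from the leaves, where equality holds. At an action, each of $S$, $V$ and $w$ is the sum of its values at the children. For $w$ this follows from \eqref{eq:m}, because an action and its children have the same value of $\xi[\cdot]$. At an infoset $v$, the definitions of $\xi$ and $\gamma$ give, for each $a\in\ch{v}$:
\[
w(a)+\frac1{\gamma(v)}\le\frac{m(v)-|\ch{v}|}{\eta A\,\xi[v]}+\frac{|\ch{v}|}{\eta A\,\xi[v]}=w(v)\,.
\]
Together with \eqref{eq:local} and the inequality for $a$, this yields:
\[
S(v)\le S(a)+\frac c{\gamma(v)}\le V(a)+c\,w(v)\,.
\]
Averaging over $a\in\ch{v}$ with weights $\pi(a)$ gives the inequality for $v$.
\end{proof}

We can now finish the proof of Theorem~\ref{th:main}. Split $[T]$ into $K:=K(\vartheta)$ intervals on which $\vartheta$ is constant. Adding Lemma~\ref{lem:learner} over the trials and Lemma~\ref{lem:comparator} over these intervals gives:
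\[
\E[R(\vartheta)]\le\frac{K\ln(B/\phi)-T\ln(1-\phi)}{\eta}+\frac{\eta HAT}{2}\,.
\]
Write $\iota:=\ln(\rho^2T)$ and $G:=\sqrt{2HAT\iota}$, so that $\eta HAT=G/\rho$ and $\iota/\eta=\rho G/2$. As $\rho^2T>4$, we have $\phi<1/4$ and $\iota>4/3$. If $B>\rho^2T$ then $G/\rho\ge\sqrt{BT}/\rho>T\ge R(\vartheta)$ and we are done. Otherwise $\ln(B/\phi)\le2\iota$. Also $-T\ln(1-\phi)\le T\phi/(1-\phi)\le\iota/\rho^2$. Therefore:
\[
\E[R(\vartheta)]\le\left(2K+\frac1{\rho^2}\right)\frac{\rho G}{2}+\frac G{2\rho}=\left(\frac1\rho+\rho K\right)G\,,
\]
which is the bound of Theorem~\ref{th:main}.\qed

\section{The Original Rates}\label{sec:orig}

This section proves Theorem~\ref{th:orig}. \citet{PST} use the counts $n(a)=m(a)+1$ for actions and $n(v)=m(v)$ for infosets. Writing $p(u)$ for the parent of $u$, they set $\beta(r):=1$, $\beta(a):=n(a)\beta(p(a))$ for actions, and $\beta(v):=\beta(p(v))/n(v)$ for the other infosets. In the notation of Lemma~\ref{lem:learner}, \old\ is the algorithm of Section~\ref{sec:alg} with $\eta\beta(b_i)$ in place of $\gamma(x_i)$ in \eqref{eq:mix} and \eqref{eq:update}, and with $L_t$ zero off the played path. Their variable $\psi_{t,i}$ is our $\exp(-\eta L_t(x_{i+1}))$.

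The step that fails in their analysis is the display before Equation~(2), in the proof of their Lemma~7. It cancels the value of $\beta$ at the learner's action against its value at the comparator's action. These actions are at the same infoset, but the two values can differ unless the tree is even.

\paragraph{Even trees.}
Unrolling the recursion gives $\beta(a)=A\,\xi'[a]$, where $\xi'$ is the policy $\xi'(a):=n(a)/n(p(a))$. On an even tree both $\xi$ and $\xi'$ are uniform at every infoset. So for all $v\in\cN$ and $a\in\ch{v}$ we have $\eta\beta(a)=\eta A\,\xi[v]/|\ch{v}|=\gamma(v)$, and the algorithms coincide.

\paragraph{Other trees.}
Some infoset $v$ now has actions $a$ and $a'$ with $\beta(a)<\beta(a')$. Fix $\theta$ with $\beta(a)/\beta(a')<\theta<1$. Give loss $\theta$ to the leaves below $a'$ and loss $1$ to all other leaves. On every trial use the same environment $\mu$, chosen so that $v\in\cR(\mu)$, and the same comparator $\pi$, chosen so that $\pi[a']=1$. If $N$ is the expected number of trials on which \old\ takes $a'$, then $\E[R(\vartheta)]=(1-\theta)(T-N)$. We bound $N$, letting implied constants depend on the tree, $\theta$ and $\rho$.

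The derivations of \eqref{eq:chain}, \eqref{eq:gap} and \eqref{eq:local} hold for each realisation of the plays, and allow any positive rate on each visit. They therefore apply to \old\ with its own rates. Let $g_t$ be the value of $\beta$ at the action taken at $v$ on trial $t$, with $g_t:=0$ if $v$ is not visited. With $I=[T]$, inequality \eqref{eq:local} becomes:
\begin{equation}\label{eq:orig}
\sum_{t\in[T]}g_tL_t(v)\le\sum_{t\in[T]}g_tL_t(a)+\cO\left(\frac{\ln T}{\eta}\right).
\end{equation}
By \eqref{eq:chain} we have $L_t(a)\le\indi{a\text{ is taken}}/\pi_t[a]$, so $\E[g_tL_t(a)]\le\beta(a)$. Next let $D_t:=\ell_t-L_t(r)$. By \eqref{eq:chain} we have $D_t\ge0$, and by \eqref{eq:gap} we have $\E[D_t]\le\frac\eta2\sum_{b\in\cA}\beta(b)\in\cO(\eta)$. When $a'$ is taken, \eqref{eq:chain} gives $L_t(v)\ge\pi_t[v]L_t(v)\ge L_t(r)=\theta-D_t$. Hence on every trial:
\[
g_tL_t(v)\ge\beta(a')\bigl(\theta\,\indi{a'\text{ is taken}}-D_t\bigr)\,.
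\]
Taking expectations in \eqref{eq:orig} now gives:
\[
\beta(a')\,\theta N\le\beta(a)T+\cO\left(\eta T+\frac{\ln T}{\eta}\right)=\beta(a)T+\cO\bigl(\sqrt{T\ln T}\bigr)\,.
\]
Since $\beta(a)<\beta(a')\theta$, it follows that $T-N\in\Omega(T)$. This proves Theorem~\ref{th:orig}.\qed

\end{document}
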